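# Compact Clusters Without Uniform Noise: The Exact Price of Instance-Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotation errors usually depend on the instance being annotated. The robustness of self-supervised representations to such errors has been attributed to two properties: the noise becomes uniform over the representation, and the classes form compact clusters. We ask how much the first property is worth once the second holds. Let $\varepsilon$ be the square loss of the best linear predictor of the clean label, a quantity bounded by the usual within-class to between-class variance ratios. We obtain two answers. 1. Exact Price: under uniform noise, the best clean error that can be guaranteed is $\varepsilon$. If each label is instead corrupted with an arbitrary probability of at most $\eta<1/2$, it is exactly $\varepsilon(1-\eta)^2/(1-2\eta)$, whenever this is at most $1/2$. A polynomial-time algorithm attains this value for any number of classes, without assuming separability or any shape for the clusters. 2. Failure of Convex Probes: a linear classifier trained to convergence pays far more. The best convex loss has worst-case error of order $\sqrt\varepsilon$, and logistic regression can be worse than chance on arbitrarily compact clusters. We also obtain error linear in $\varepsilon$ when most labels are wrong, provided that the true label remains the most likely one by a fixed gap.

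## 1 Introduction

Large datasets are labeled cheaply, and some instances are much more likely to be mislabeled than others. A successful remedy is to learn a representation by self-supervised learning (SSL), freeze it, and train only a small classifier on the noisy labels (Ghosh & Lan, 2021; Xue et al., 2022; Zhu et al., 2024).

Xu et al. (2025) explain this success by two properties of the representation: (1) it spreads the label noise **uniformly**, and (2) it arranges the true classes in **compact** clusters. Their analysis of (2) assumes (1). For a Gaussian mixture with symmetric noise, they show that compactness aligns the first gradient step with the class mean. However, they derive (1) only in a two-dimensional example, and otherwise support it empirically. This raises a question: *if the clusters are compact but the noise is not uniform, how much is lost?*

We measure compactness by a single number $\varepsilon$ and determine the worst-case clean error. The first two rows below concern two classes and a fixed noise bound $\eta$.

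| Learner | Uniform noise | Instance-dependent noise |
|---|---|---|
| Logistic regression | $O(\varepsilon)$ | constant, even at $\varepsilon=0$ |
| Linear probe with the best convex loss | $\Theta(\varepsilon)$ | $\Theta(\sqrt\varepsilon)$ |
| Best possible, any number of classes | $\varepsilon$ | $\varepsilon\,\dfrac{(1-\eta)^2}{1-2\eta}$ |

The last factor is $1.07$ at $\eta=0.2$ and $1.8$ at $\eta=0.4$. Uniformity is therefore essential for the standard probe, but at these noise levels it is worth little to an optimal learner. Our contributions are the following:

- We determine the exact minimax clean error of compact clusters under bounded instance-dependent noise (Theorem 3.1).
- We attain it in polynomial time, using a perceptron over positive semidefinite matrices (Theorem 6.2 and Corollary 6.3).
- We show that no convex margin loss attains even the right order (Theorem 4.1).
- For noise rates above $1/2$, we give a polynomial-time algorithm whose guarantee is within a factor $4$ of optimal (Theorem 7.1).

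## 2 Related Work

**Learning with Noisy Labels.** Noise with flip probability at most $\eta$ is known as Massart noise. For separable binary data, Diakonikolas et al. (2019) efficiently reach noisy error close to $\eta$, and hence clean error at most about $2\eta$. In the statistical query model, error $o(\eta)$ is hard to achieve (Diakonikolas & Kane, 2022). With three or more classes, optimal error is hard even for class-conditional noise (Diakonikolas et al., 2025). Zhu et al. (2024) give nearly matching minimax bounds for instance-dependent noise, using empirical 0-1 risk minimization. Blanc (2026) obtains exact constants for several adversarial noise models using randomized classifiers, with efficiency measured relative to an oracle for that minimization.

The closest work is Chen et al. (2021), on distribution-free linear regression when a random fraction $\eta<1/2$ of the responses is adversarial. They assume a linear response model with centered noise, up to a misspecification term, and obtain nearly optimal orders through spectral constraints. They also prove a lower bound for convex losses, of which our Theorem 4.1(a) is a classification analogue. Earlier failures of convex classification losses, under margin assumptions, are due to Long & Servedio (2010) and Diakonikolas et al. (2019).

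**Cluster Structure of Representations.** Variance ratios are the standard measure of neural collapse (Papyan et al., 2020). Luthra et al. (2026) bound few-shot error with clean binary labels through a quantity equivalent to our $\varepsilon$, and argue that SSL features are compact only along task directions. With noisy labels, Xue et al. (2022) assume a sub-class structure, and Talwar (2020) analyzes the hinge loss under margin and density conditions.

**Forecasting.** Our algorithm uses a known template: produce forecasts that pass a family of tests, then round them to decisions. It comes from approachability (Blackwell, 1956), defensive forecasting (Vovk et al., 2005) and omniprediction (Gopalan et al., 2022; Farina & Perdomo, 2026). Blanc (2026) applies related ideas to robust learning. Projecting the accumulated payoff onto a cone follows Tammelin (2014) and Grand-Clément & Kroer (2021). Squared polynomials were used as tests under label noise by Diakonikolas et al. (2020).

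What is new here is a family of tests and a rounding rule that together lose nothing. To our knowledge, no earlier result identifies the optimal clean error in terms of compactness under instance-dependent noise, even with unlimited computation.

## 3 Analysis of compact clusters with non-uniform noise

Let $x\in\mathbb R^d$ be a frozen representation with $\mathbb E\|x\|^2<\infty$, and let $y\in[K]$ be its true label. Write $e_1,\dots,e_K$ for the vertices of the probability simplex $\Delta$. Given $(x,y)$, the observed label $\tilde y$ has an unknown law $T(x,y)\in\Delta$. The noise is

- **uniform** if $T=(1-r)e_y+(r/K)\mathbf 1$ for a constant $r\in[0,1)$;
- **$\eta$-bounded** if $T_y(x,y)\ge1-\eta$ for all $(x,y)$.

Throughout, $0<\eta<1/2$ and
$$\rho=\frac{\eta}{1-\eta},\qquad\text{so that}\qquad \frac1{1-\rho^2}=\frac{(1-\eta)^2}{1-2\eta}.$$
A randomized classifier is a map $q:\mathbb R^d\to\Delta$. Its clean error is $\mathrm{err}(q)=\mathbb E[1-q_y(x)]$. We define the **spread** of the representation as
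$$\varepsilon=\min_{W\in\mathbb R^{K\times d}}\mathbb E\|Wx-e_y\|^2 .$$

In the following comparisons and in all examples, a constant coordinate is appended to $x$ when computing $\varepsilon$. For two balanced classes with means $\pm\mu$ and covariance $\Sigma$,
$$2\varepsilon\le V:=\frac{\mathrm{Tr}(\Sigma)}{\mathrm{Tr}(\Sigma)+\|\mu\|^2}.\tag{1}$$
The ratio $V$ is built from the two quantities in Theorem 6.1 of Xu et al. For $K$ balanced classes with affinely independent means,
$$\varepsilon\le \mathrm{Tr}(\Sigma_W\Sigma_B^{+})/K,\tag{2}$$
where $\Sigma_W$ and $\Sigma_B$ are the within-class and between-class covariances. This is the neural collapse measure of Papyan et al. Small spread is a weaker requirement than either ratio being small, since it permits arbitrary variance in nuisance directions.

We begin with a motivating example. Take labels $\pm1$, orthonormal vectors $b_1,b_2$, and a hidden sign $s$.

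- With probability $1-p$, the point $x$ is uniform on $\pm b_1$ and $y=b_1^\top x$.
- With probability $p$, the point $x$ is uniform on $\pm b_2$, and $y=s\,b_2^\top x$ with probability $(1+\rho)/2$.

Flip the label with probability $\eta$ when $s\,y\,b_2^\top x>0$, and never otherwise. Since $(1+\rho)(1-\eta)=1$, the noisy label at $\pm b_2$ is a fair coin. The data therefore carry no information about $s$. Our main theorem says that this example is the worst case, for every number of classes.

To state it, let the *minimax error* be the infimum of the worst-case clean error over problems of spread at most $\varepsilon$, in any dimension. The infimum is over all learners that are given the law of $(x,\tilde y)$.

**Theorem 3.1.** *Let $K\ge2$ and $0\le\varepsilon\le(1-\rho^2)/2$. The minimax error is $\varepsilon$ under uniform noise, and it is*
$$\frac{\varepsilon}{1-\rho^2}$$
*under $\eta$-bounded noise. For every $\alpha>0$, expected error at most $\varepsilon/(1-\rho^2)+\alpha$ can be reached from independent noisy samples in time polynomial in $d$, $K$, $1/\alpha$, $1/\eta$ and $1/(1-2\eta)$.*

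**Remark** The theorem shows two things. (1) The price of instance dependence does not grow with $K$ or $d$. (2) Computational efficiency adds nothing to that price. Some pointwise restriction on the noise is necessary. If $x\in\{\pm1\}^2$ and $\tilde y=x_1$, then both $y=x_1$ and $y=x_2$ have spread zero, and the data cannot distinguish them. Theorem 3.1 is proved in Appendix A.

## 4 Why Convex Probes Fail

We next examine the usual way of using a frozen representation. Let $y\in\{\pm1\}$. Call a loss $\phi:\mathbb R\to[0,\infty)$ *admissible* if it is convex and differentiable at $0$ with $\phi'(0)<0$. A *$\phi$-probe* is an affine function $f$ that minimizes $\mathbb E\,\phi(\tilde yf(x))$. Its error is $\Pr[yf(x)\le0]$.

**Theorem 4.1.** *Let $\phi$ be admissible and $V_0\in(0,1)$.*

*(a) There is a problem in the plane with $\eta$-bounded noise and $V\le V_0$ whose unique $\phi$-probe has error at least $\eta\sqrt{V_0}/12$.*

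*(b) If $\phi$ is differentiable and strictly convex, there is such a problem with $\varepsilon=0$ and error at least $c(\phi,\eta)>0$, independently of $V_0$. For the logistic loss and $\eta=0.45$, one can take $c=0.53$.*

**Proposition 4.2.** *Under $\eta$-bounded noise, every hinge-loss probe has error at most $\sqrt{2\varepsilon}/(1-2\eta)$. If every label is flipped with probability exactly $\eta$, every logistic probe has error at most $C_\eta\,\varepsilon$.*

**Remark** By (1), the optimal order for convex losses is exactly $\sqrt\varepsilon$, even if the loss is tuned to $\varepsilon$ and $\eta$. The failure in (b) has a simple cause. A converged probe is invariant under rescaling of the features, so it can magnify a tiny within-cluster direction that predicts the noise rate. The theorem concerns exact minimizers, and makes no claim about regularized or early-stopped training. The proofs are in Appendix B.

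## 5 Certifying Clean Error from Noisy Labels

In this section, we bound the clean error by the square loss plus a term that can be estimated from noisy data. Rescale the noisy label as $z=(1+\rho)e_{\tilde y}$, which lies in $U=(1+\rho)\Delta$. Under $\eta$-bounded noise,
$$\mathbb E[z\mid x,y]=e_y+\rho v\quad\text{for some }v=v(x,y)\in\Delta.\tag{3}$$

Our learner will output a forecast $u\in U$ of $z$. If the forecast were exact, (3) would place $\Pr[y=j\mid x]$ in the interval $[l(u_j),h(u_j)]$, where
$$h(u)=\min\{\max\{u,\rho^2\},1\},\qquad l(u)=(h(u)-\rho)_+ .$$
Exact forecasts cannot be learned, because the noise is an arbitrary function of $x$. It turns out to be enough that the residual $z_j-u_j$ has no positive correlation with one quadratic function of each linear score.

**Definition 5.1** (Tests). *For a real number $u$, the test at $u$ is the polynomial*
$$\tau(t)=\begin{cases}t^2/\max\{u,\rho^2\},&u<\rho,\\ 2t-2u+\rho,&\rho<u<1,\\ -(t-1)^2/\rho,&u>1.\end{cases}$$
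*At $u=\rho$ and at $u=1$, any convex combination of the two one-sided limits is a test.*

The first lemma treats one class at a time.

**Lemma 5.2.** *Let $\tau$ be a test at $u$. For all $a\in\{0,1\}$, $v\in[0,1]$ and $t\in\mathbb R$,*
$$(t-a)^2+(a+\rho v-u)\,\tau(t)\ \ge\ (a-l(u))(a-h(u)).$$

The second lemma combines the classes with no loss.

**Lemma 5.3.** *For $u\in U$, put $l_j=l(u_j)$, $h_j=h(u_j)$ and*
$$\tilde q_j=\frac{\big(l_j+h_j-\langle l,h\rangle-\rho^2\big)_+}{1-\rho^2}.$$
*Then $\sum_j\tilde q_j\le1$.*

We define $q(u)\in\Delta$ by adding the missing mass of $\tilde q$ to a class with the largest $u_j$.

**Proposition 5.4.** *Let $u\in U$, and let $\tau_j$ be a test at $u_j$ for each $j$. For all $y\in[K]$, $v\in\Delta$ and $t\in\mathbb R^K$,*
$$(1-\rho^2)\big(1-q_y(u)\big)\le\|t-e_y\|^2+\sum_j(e_y+\rho v-u)_j\,\tau_j(t_j).\tag{4}$$

**Remark** Take $t=Wx$ for the best clean predictor $W$. The first term on the right then has mean $\varepsilon$. By (3), the mean of the second depends only on the law of $(x,\tilde y)$. The learner does not know $W$, so it will control this term for all $W$ at once. This is tractable because the term is quadratic in $W$. The proofs are in Appendix C.

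## 6 An Optimal Classifier for Compact Clusters

For $\tau(t)=c_0+c_1t+c_2t^2$, define
$$C(\tau,x)=\begin{pmatrix}c_0&c_1x^\top/2\\ c_1x/2&c_2xx^\top\end{pmatrix},\qquad\text{so that}\qquad \binom1w^{\!\top}C(\tau,x)\binom1w=\tau(w^\top x).$$
The learner keeps one positive semidefinite matrix for each class. The next lemma turns these matrices into a forecast.

**Lemma 6.1.** *Given $x$ and $M_1,\dots,M_K\succeq0$, one can compute in $O(Kd^2+K^2)$ operations a forecast $u\in U$ and tests $\tau_j$ at $u_j$ such that*
$$\sum_j(z_j-u_j)\,\langle M_j,C(\tau_j,x)\rangle\le0\quad\text{for every }z\in U.$$

**Algorithm.** Start with all $M_j=0$. For each noisy sample $(x_i,\tilde y_i)$, $i=1,\dots,n$:

1. Compute $u$ and $\tau_1,\dots,\tau_K$ at $x_i$ by Lemma 6.1.
2. With $z=(1+\rho)e_{\tilde y_i}$, update
$$M_j\leftarrow\big[M_j+(z_j-u_j)\,C(\tau_j,x_i)\big]_+ ,$$
where $[\cdot]_+$ sets negative eigenvalues to zero.

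Let $q^i$ be the classifier $x\mapsto q(u)$ defined by the matrices held before step $i$. The output is the average $\bar q$ of $q^1,\dots,q^n$. Running times are in the real-arithmetic model, with square roots and symmetric eigendecompositions available.

**Theorem 6.2.** *Suppose that $\|x\|\le1$ and the noise is $\eta$-bounded. For every $W$,*
$$\mathbb E\,\mathrm{err}(\bar q)\le\frac1{1-\rho^2}\left(\mathbb E\|Wx-e_y\|^2+\frac{7\,(\sqrt K+\|W\|_F^2)}{\rho^2\sqrt n}\right).$$

This bound does not depend on the dimension, and the only parameter of the algorithm is $\eta$. A whitening step removes the dependence on both norms.

**Corollary 6.3.** *For an arbitrary representation of spread $\varepsilon$, preprocessing with $N$ unlabeled samples gives*
$$\mathbb E\,\mathrm{err}(\bar q)\le\frac{\varepsilon}{1-\rho^2}+\frac{2d}N+\frac{7\,(\sqrt K+N)}{\rho^2(1-\rho^2)\sqrt n}.$$

**Remark** The classifier $\bar q$ is randomized and nonlinear. At the population level, regressing $\bar q(x)$ on $x$ gives a linear classifier whose error has the same order. Indeed, let $\Pi$ be the $L^2$ projection onto linear functions of $x$. Then
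$$\mathbb E\|\Pi\bar q-e_y\|^2=\varepsilon+\mathbb E\|\Pi(\bar q-e_y)\|^2\le\varepsilon+2\,\mathrm{err}(\bar q).$$
A wrong argmax incurs square loss at least $1/2$, so the argmax of $\Pi\bar q$ has error at most $2\varepsilon+4\,\mathrm{err}(\bar q)$. The obstruction in Theorem 4.1 therefore comes from the training objective, and linear classifiers themselves suffice. The proofs for this section are in Appendix D.

## 7 Generalization to Heavy Label Noise

The experiments of Xu et al. reach noise levels of 90%. To cover such rates, say that the noise has **gap** $\beta\in(0,1]$ if
$$T_y(x,y)\ge T_j(x,y)+\beta\quad\text{for all }(x,y)\text{ and all }j\ne y.$$

Here a simpler algorithm works. Keep $d\times d$ matrices $M_j\succeq0$, initially zero. Predict
$$q_j(x)=\frac{x^\top M_jx}{\sum_kx^\top M_kx},$$
or predict uniformly if the denominator vanishes. After seeing $\tilde y$, update
$$M_j\leftarrow\big[M_j+\big(\mathbf 1[\tilde y=j]-q_{\tilde y}(x)\big)xx^\top\big]_+ .$$
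Output the average classifier $\bar q$ as before.

**Theorem 7.1.** *Suppose that $\|x\|\le1$ and the noise has gap $\beta$. For every $W$,*
$$\mathbb E\,\mathrm{err}(\bar q)\le\frac{1+\beta}{\beta}\left(\mathbb E\|Wx-e_y\|^2+\|W\|_F^2\sqrt{K/n}\right).$$
*For an arbitrary representation, the preprocessing of Corollary 6.3 gives the bound $\frac{1+\beta}\beta\big(\varepsilon+N\sqrt{K/n}\big)+2d/N$.*

**Remark** This algorithm does not need to know $\beta$. Since $\eta$-bounded noise has gap $1-2\eta$, Theorem 3.1 shows that the coefficient of $\varepsilon$ cannot be below $(1+\beta)^2/(4\beta)$. Our coefficient is within a factor $4/(1+\beta)$ of this. We have not determined the exact constant for gap noise when $K\ge3$. The proof is in Appendix D.

## 8 Conclusion

We separated the two properties credited with the robustness of SSL representations. (1) Compact clusters alone control the clean error. Giving up uniformity of the noise costs exactly the factor $(1-\eta)^2/(1-2\eta)$, for any number of classes, and an efficient algorithm pays no more. (2) Converged convex probes do depend on uniformity, and without it they lose at least a square root. These are worst-case results, and we have not evaluated the algorithms empirically.

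## A Proofs for Eqs. (1)–(2) and Theorem 3.1

**Proof for Eqs. (1) and (2).** For labels $\pm1$, the two scores $(1\pm w^\top x)/2$ have square loss
$$\tfrac12\big[(1-w^\top\mu)^2+w^\top\Sigma w\big].$$
Take $w=\mu/(\mathrm{Tr}(\Sigma)+\|\mu\|^2)$ and use $\mu^\top\Sigma\mu\le\|\mu\|^2\mathrm{Tr}(\Sigma)$. This gives (1).

For (2), let the columns of $Z$ be the centered class means, so that $\Sigma_B=ZZ^\top/K$. Put $A=Z^\top\Sigma_B^+/K$. Affine independence gives $AZ=I-\mathbf 1\mathbf 1^\top/K$. Hence $x\mapsto A(x-\mathbb Ex)+\mathbf 1/K$ sends the mean of class $j$ to $e_j$. Its square loss is $\mathrm{Tr}(\Sigma_WA^\top A)$, and $A^\top A=\Sigma_B^+/K$. ∎

**Proof for Theorem 3.1.** In the motivating example, $\mathbb E[y\mid x]=(b_1+s\rho b_2)^\top x$ is linear in $x$. The spread is therefore
$$\tfrac12\,\mathbb E\,\mathrm{Var}(y\mid x)=p(1-\rho^2)/2.$$
Choose $p=2\varepsilon/(1-\rho^2)\le1$. If $K>2$, give the other classes probability zero.

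The law of $(x,\tilde y)$ does not depend on $s$, so neither does the learner's output. Averaged over $s=\pm1$, the true label at $\pm b_2$ is a fair coin. For one value of $s$, the error is thus at least $p/2=\varepsilon/(1-\rho^2)$.

The matching upper bound and the running time follow from Corollary 6.3. Take $N=\lceil4d/\alpha\rceil$, and take $n$ large enough that the last term is at most $\alpha/2$. A learner that knows the law of $(x,\tilde y)$ can simulate these samples for any $\alpha$.

Under uniform noise, the noisy posterior has the same argmax as the clean posterior $P(x)$. The learner can therefore use the Bayes classifier. By the inequality of Cover & Hart (1967), its error is
$$\mathbb E\big[1-\max_jP_j\big]\le\mathbb E\big[1-\|P\|^2\big]=\mathbb E\|P(x)-e_y\|^2\le\varepsilon.$$
For the lower bound, the clean distribution of the example with $\rho=0$ and $p=2\varepsilon$ has spread $\varepsilon$ and Bayes error $\varepsilon$. ∎

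## B Proofs for Theorem 4.1 and Proposition 4.2

Write $\phi_\theta(m)=(1-\theta)\phi(m)+\theta\phi(-m)$ for the expected loss at clean margin $m$ and flip rate $\theta$. Both parts of Theorem 4.1 use one construction.

**Lemma B.1.** *Let $i$ have a law $\pi$ of full support on $\{1,2,3\}$. Let $m_i\in\mathbb R$, $\theta_i\in[0,\eta]$, and $0\ne r_i\in\partial\phi_{\theta_i}(m_i)$ satisfy*
$$\mathbb E[r_im_i]=0,\qquad \vartheta:=(\mathbb Er_i)^2/\mathbb Er_i^2<V_0 .$$
*Suppose that, for $i=1,2$, the supporting line of slope $r_i$ touches $\phi_{\theta_i}$ only at $m_i$. Then there is a planar problem with $\eta$-bounded noise and $V\le V_0$ whose unique $\phi$-probe has margin $m_i$ on an event of probability $\pi_i$, for each $i$. If $\vartheta=0$, then $\varepsilon=0$.*

*Proof.* Let $H$ be the plane orthogonal to $r$ in $L^2(\pi)$. It contains $m$. Let $a$ be the projection of the constant $1$ onto $H$, so that $\mathbb Ea_i=\mathbb Ea_i^2=1-\vartheta>0$. Complete $a$ to a basis $a,a'$ of $H$.

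Draw a uniform sign $y$ independently of $i$. Put $x=y\,(a_i,\gamma a'_i)$ with $\gamma>0$, and flip the label with probability $\theta_i$. No $r_i$ vanishes, so $H$ is not of the form $\{g:g_i=g_k\}$. The three vectors $(a_i,\gamma a_i')$ are therefore distinct, and the flip rate is a function of $(x,y)$.

As $\gamma\to0$, we have $V=1-\|\mu\|^2/\mathbb E\|x\|^2\to\vartheta$. Fix $\gamma$ with $V\le V_0$. If $\vartheta=0$, then $a=1$ and $x_1=y$, so $\varepsilon=0$.

Affine functions correspond bijectively to margins $g_i+yb$ with $g\in H$ and $b\in\mathbb R$. Their risk satisfies
$$\mathbb E\,\phi_{\theta_i}(g_i+yb)\ge\mathbb E\,\phi_{\theta_i}(m_i)+\mathbb E[r_i(g_i+yb-m_i)]=\mathbb E\,\phi_{\theta_i}(m_i).$$
Thus $(g,b)=(m,0)$ is optimal. Equality forces $g_i\pm b=m_i$ for $i=1,2$. Then $b=0$, and $g_3=m_3$ because $g-m\in H$ and $r_3\ne0$. ∎

**Proof for Theorem 4.1.** For $0<\theta<1/2$, the function $\phi_\theta$ is coercive and $\phi_\theta'(0)<0$. Its minimizers therefore form a compact interval in $(0,\infty)$.

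The intervals for two different values of $\theta$ have disjoint interiors. Otherwise $\phi(-m)$ would be constant on their overlap, whereas $\phi$ is strictly decreasing on $(-\infty,0]$. So the minimizer is unique for all but countably many $\theta$. Fix such a value $\theta_0\in(\eta/3,\eta/2)$, with minimizer $m_0>0$.

There are $A\in\partial\phi(m_0)$ and $B\in\partial\phi(-m_0)$ with $(1-\theta_0)A=\theta_0B$. Since $B<0$, we may rescale $\phi$ so that $B=-1$. For every $\theta\in[0,1]$,
$$(1-\theta)A-\theta B=\frac{\theta-\theta_0}{1-\theta_0}\in\partial\phi_\theta(m_0).\tag{5}$$
The gap between $\phi_\theta$ and this supporting line is
$$(1-\theta)\big[\phi(m)-\phi(m_0)-A(m-m_0)\big]+\theta\big[\phi(-m)-\phi(-m_0)-B(m_0-m)\big].$$
Both brackets are nonnegative, so the zero set of the gap is the same for all $\theta\in(0,1)$. At $\theta=\theta_0$ it is $\{m_0\}$.

(a) Take margins $(m_0,m_0,-m_0)$ and flip rates $(3\theta_0/2,\ \theta_0/2,\ 0)$. By (5), we may take $r=(\sigma,-\sigma,-1)$, where
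$$\sigma=\frac{\theta_0}{2(1-\theta_0)}\in(\eta/6,1).$$
Put $\delta=\eta\sqrt{V_0}/12<\sigma\sqrt{V_0}/2$ and
$$\pi=\Big(\tfrac{1-\delta-\delta/\sigma}2,\ \tfrac{1-\delta+\delta/\sigma}2,\ \delta\Big).$$
All three masses are positive. Moreover $\mathbb E[r_im_i]=0$, $\mathbb Er_i=-2\delta$ and $\mathbb Er_i^2\ge\sigma^2$. Hence $\vartheta\le4\delta^2/\sigma^2<V_0$, and Lemma B.1 gives error $\delta$.

(b) Suppose that $m_3<0<m_1<m_2$, and that the slopes $r_i=\phi'_{\theta_i}(m_i)$ have signs $(+,-,-)$. Then
$$\pi\propto\Big(\frac{m_2-m_3}{r_1},\ \frac{m_3-m_1}{r_2},\ \frac{m_1-m_2}{r_3}\Big)$$
is positive and gives $\mathbb Er_i=\mathbb E[r_im_i]=0$. Strict convexity supplies the touching condition. Lemma B.1 then yields error $\pi_3$ for every $V_0$.

By (5) and the continuity of $\phi'$, these signs hold for margins $(m_0,m_0+\xi,-m_0)$ and rates $(\eta,0,0)$ when $\xi>0$ is small.

For the logistic loss, $\phi'_\theta(m)=\theta-1/(1+e^m)$. Take margins $(\ln2,\,3\ln2,\,-\xi)$ and rates $(0.45,0,0.45)$. As $\xi\downarrow0$, we get $r\to(7/60,-1/9,-1/20)$ and $\pi_3\to280/523>0.53$. ∎

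**Proof for Proposition 4.2.** The difference $f^*$ of the two optimal scores satisfies $\mathbb E(yf^*(x)-1)^2\le2\varepsilon$.

For the hinge loss and $\theta\le\eta$, the excess $\phi_\theta(m)-\phi_\theta(1)$ lies in $[0,|m-1|]$. It is at least $1-2\eta$ when $m\le0$. Comparing a probe $f$ with $f^*$ gives
$$(1-2\eta)\Pr[yf\le0]\le\mathbb E|yf^*-1|\le\sqrt{2\varepsilon}.$$

For the logistic loss, $\phi_\eta$ is minimized at $m_\eta=\ln(1/\rho)$, and $\phi_\eta''\le1/4$. Comparing $f$ with $m_\eta f^*$ gives
$$\big(\phi_\eta(0)-\phi_\eta(m_\eta)\big)\Pr[yf\le0]\le m_\eta^2\,\varepsilon/4.\qquad∎$$

## C Proofs for Lemma 5.2, Lemma 5.3, and Proposition 5.4

**Proof for Lemma 5.2.** The left side $L$ is affine in $\tau$. It therefore suffices to check each of the three formulas on its closed range of $u$. Write $l=l(u)$ and $h=h(u)$.

*Case $u\le\rho$.* Here $l=0$, $u\le h$ and $\tau=t^2/h\ge0$. So
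$$L\ge(t-a)^2+(a-h)t^2/h.$$
For $a=0$ this equals $0$. For $a=1$ it equals $1-2t+t^2/h\ge1-h$.

*Case $\rho\le u\le1$.* Here $l=u-\rho$ and $h=u$. Put $c=u-\rho/2$ and $b=\rho(v-\frac12)$. Then $\tau=2(t-c)$ and $a+\rho v-u=a-c+b$. Expanding,
$$L=(a-c)^2+(t-c+b)^2-b^2\ge(a-c)^2-\rho^2/4=(a-l)(a-h).$$

*Case $u\ge1$.* Here $l=1-\rho$, $h=1$, $\tau\le0$ and $a+\rho v-u\le a+\rho-1$. So
$$L\ge(t-a)^2+(1-\rho-a)(t-1)^2/\rho.$$
For $a=1$ this equals $0$. For $a=0$ it equals $1-2(1-t)+(1-t)^2/\rho\ge1-\rho$. ∎

**Proof for Lemma 5.3.** Let $J=\{j:\tilde q_j>0\}$, and assume $k=|J|\ge1$. If $h_j=\rho^2$, then $l_j=0$ and $j\notin J$. Hence $h_j\le u_j$ on $J$, and $\sum_{J}h_j\le1+\rho$.

Define $\psi(h)=h+(h-\rho)_+(1-kh)$. Since $\langle l,h\rangle\ge\sum_Jl_jh_j$,
$$(1-\rho^2)\sum_j\tilde q_j\le\sum_{j\in J}\psi(h_j)-k\rho^2 .$$
It remains to prove
$$\sum_{j\in J}\psi(h_j)\le1+(k-1)\rho^2.\tag{6}$$

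*Case $k=1$.* We have $\psi(h_j)=1-(1-l_j)(1-h_j)\le1$.

*Case $(k-1)\rho\ge1$.* If $h>\rho$, then $kh>1$. So $\psi(h)\le h$ for all $h$, and the sum is at most $1+\rho\le1+(k-1)\rho^2$.

*Case $k\ge2$ and $(k-1)\rho<1$.* Consider the nondecreasing affine function
$$\chi(h)=(k-2)\rho h+\frac{(1+\rho)^2}{k}-\rho .$$
For $h\ge\rho$, expansion gives $\chi(h)-\psi(h)=(kh-1-\rho)^2/k\ge0$. On $[0,\rho]$ the difference is affine. It is nonnegative at $\rho$, and it is positive at $0$ because $k\rho<1+\rho$. Thus $\psi\le\chi$ on $[0,1]$, and
$$\sum_{j\in J}\psi(h_j)\le(k-2)\rho(1+\rho)+(1+\rho)^2-k\rho=1+(k-1)\rho^2 .$$
This proves (6). ∎

**Proof for Proposition 5.4.** Apply Lemma 5.2 to coordinate $j$ with $a=\mathbf 1[j=y]$, and sum over $j$. The right side of (4) is then at least $1-l_y-h_y+\langle l,h\rangle$. This is at least the left side, because $(1-\rho^2)\,q_y(u)\ge l_y+h_y-\langle l,h\rangle-\rho^2$. ∎

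## D Proofs for Lemma 6.1, Theorem 6.2, Corollary 6.3, and Theorem 7.1

**Proof for Lemma 6.1.** The tests are pointwise nonincreasing in $u$. This is clear inside each range. At $u=\rho$ and $u=1$, the left limit exceeds the right limit by
$$\frac{t^2}\rho-(2t-\rho)=\frac{(t-\rho)^2}\rho\qquad\text{and}\qquad(2t-2+\rho)+\frac{(t-1)^2}\rho=\frac{(t-1+\rho)^2}\rho,$$
respectively.

The map $\tau\mapsto C(\tau,x)$ is linear, and it sends nonnegative quadratics to positive semidefinite matrices. Therefore
$$G_j(u)=\{\langle M_j,C(\tau,x)\rangle:\tau\text{ is a test at }u\}$$
is a nonincreasing function with its jumps filled in. It is the superdifferential of a finite concave function $F_j$ on $\mathbb R$.

Let $u$ maximize $\sum_jF_j(u_j)$ over the compact convex set $U$. The optimality condition gives $g_j\in G_j(u_j)$ with $\langle z-u,g\rangle\le0$ for all $z\in U$. Choose tests that realize these $g_j$.

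The maximizer is found by water-filling. We seek a level $\Lambda$ with $\Lambda\in G_j(u_j)$ when $u_j>0$, and $G_j(0)\le\Lambda$ when $u_j=0$. Each $G_j$ has four pieces, whose coefficients take $O(d^2)$ operations to compute. Each piece is constant, affine, or proportional to $1/u$.

The endpoints of the pieces give $O(K)$ critical levels. Between consecutive critical levels, each $u_j$ is constant, affine in $\Lambda$, or proportional to $1/\Lambda$. There, $\sum_ju_j=1+\rho$ is an equation of degree at most two in $\Lambda$. At a critical level, each $u_j$ ranges over an explicit interval. Checking all cases takes $O(K^2)$ operations. Ties are broken by a fixed rule. ∎

For tuples $M=(M_1,\dots,M_K)$, we use the sum of the Frobenius inner products and its norm. The following is the standard perceptron argument.

**Lemma D.1.** *Let $M^1=0$ and $M_j^{i+1}=[M^i_j+D^i_j]_+$, where the $D_j^i$ are symmetric, $\langle M^i,D^i\rangle\le0$ and $\|D^i\|\le G$. For every positive semidefinite tuple $M^*$,*
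$$\sum_{i=1}^n\langle M^*,D^i\rangle\le\|M^*\|\,G\sqrt n .$$

*Proof.* We have $\|M^{i+1}\|^2\le\|M^i+D^i\|^2\le\|M^i\|^2+G^2$, so $\|M^{n+1}\|\le G\sqrt n$. Since $[A]_+\succeq A$, we also have $M_j^{n+1}\succeq\sum_iD^i_j$. The sum is therefore at most $\langle M^*,M^{n+1}\rangle$, and Cauchy–Schwarz finishes the proof. ∎

**Proof for Theorem 6.2.** At step $i$, let $D^i_j=(z_j-u_j)C(\tau_j,x_i)$. Lemma 6.1 gives $\langle M^i,D^i\rangle\le0$.

In the three ranges of Definition 5.1, $\|C(\tau,x)\|_F$ is at most $\rho^{-2}$, $\sqrt6$ and $2/\rho$, respectively. So it is at most $\sqrt6/\rho^2$ for every test. Also $\|z-u\|^2\le\|z\|^2+\|u\|^2\le8$. Hence $\|D^i\|\le7/\rho^2$.

Let $w_j$ be the rows of $W$, and put $M_j^*=\binom1{w_j}\binom1{w_j}^{\!\top}$. Then
$$\|M^*\|=\Big(\sum_j(1+\|w_j\|^2)^2\Big)^{1/2}\le\sqrt K+\|W\|_F^2,$$
$$\langle M^*,D^i\rangle=\sum_j(z_j-u_j)\,\tau_j(w_j^\top x_i).$$

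Condition on the earlier samples and on $(x_i,y_i)$. This fixes $u$ and the tests, and by (3) the conditional mean of $z$ is $e_{y_i}+\rho v$. Apply Proposition 5.4 with $t=Wx_i$ and take expectations. Since $(x_i,y_i)$ is independent of $q^i$,
$$(1-\rho^2)\,\mathbb E\,\mathrm{err}(q^i)\le\mathbb E\|Wx-e_y\|^2+\mathbb E\langle M^*,D^i\rangle .$$
Average over $i$ and apply Lemma D.1. ∎

**Proof for Corollary 6.3.** Let $S=\sum_{k\le N}x'_kx_k'^\top$ be formed from independent unlabeled samples. Call $x$ *good* if $xx^\top\preceq S$. A good $x$ lies in the range of $S$, and $\hat x=(S^+)^{1/2}x$ has norm at most $1$. Run the algorithm on $\hat x$ for good points. For other points, predict arbitrarily and set $D^i=0$.

We first bound the probability that $x$ is not good. Let $\lambda=x^\top(S+xx^\top)^+x$. The corresponding quantities for all $N+1$ points sum to a rank, which is at most $d$. By exchangeability, $\mathbb E\lambda\le d/(N+1)$. If $x$ is not good, some vector $a$ has $(a^\top x)^2>a^\top Sa$. Cauchy–Schwarz then gives
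$$\lambda\ge\frac{(a^\top x)^2}{a^\top Sa+(a^\top x)^2}>\frac12 .$$
By Markov's inequality, this has probability at most $2d/N$.

Let $W$ attain the spread. Since $Wx$ is an $L^2$ projection of $e_y$, we have $\mathbb E\|Wx\|^2\le1$. The matrix $\hat W=WS^{1/2}$ satisfies $\hat W\hat x=Wx$ at good points, and
$$\mathbb E\|\hat W\|_F^2=\sum_k\mathbb E\|Wx'_k\|^2\le N.$$
Condition on $S$ and repeat the proof of Theorem 6.2 with $\hat W$. Use (4) at good points and $1-q_y\le1$ elsewhere. Taking the expectation over $S$ gives the claim. ∎

**Proof for Theorem 7.1.** Let $D_j=(\mathbf 1[\tilde y=j]-q_{\tilde y})xx^\top$. Then $\|D\|\le\sqrt K$, and
$$\langle M,D\rangle=x^\top M_{\tilde y}x-q_{\tilde y}\sum_jx^\top M_jx=0 .$$
Take $M^*_j=w_jw_j^\top$, so that $\|M^*\|\le\|W\|_F^2$. With $t=Wx$, the conditional mean of $\langle M^*,D\rangle$ given the past and $(x,y)$ is $\sum_j(T_j-\langle q,T\rangle)t_j^2$.

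Every coefficient in this sum is at least $-1$. The coefficient of $t_y^2$ is
$$\sum_kq_k(T_y-T_k)\ge c:=\beta(1-q_y).$$
Since $0\le c\le\beta$, it follows that
$$\|t-e_y\|^2+\sum_j(T_j-\langle q,T\rangle)t_j^2\ \ge\ (1-t_y)^2+c\,t_y^2\ \ge\ \frac c{1+c}\ \ge\ \frac{\beta}{1+\beta}(1-q_y).$$
Take expectations, average over the steps, and apply Lemma D.1. This proves the first bound. The second follows from the preprocessing argument of Corollary 6.3, with the last display in place of (4). ∎
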